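# Random Matching without Claims: The Probability of a Stable Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claimwise stability is the weakest of the five stability concepts for random matchings compared by Aziz and Klaus (2017). We ask with what probability a claimwise stable random matching yields a stable outcome when it is implemented by the best possible lottery. For $n$ agents and $n$ objects with strict and complete preferences and priorities, this probability is always positive, and its worst-case value is $2^{-\Theta(n^2)}$. We then allow claims against groups of up to $k$ agents, which leads from claimwise stability ($k=1$) to fractional stability ($k=n-1$). In the same model, the worst-case probability is
$$(k+1)^{-\Theta(n(n-1-k)/k)},$$
uniformly in $n$ and $k$. In particular, it tends to zero even for $k=n-2$. The guarantees extend to strict instances with unacceptable pairs and unequal sides. With ties in priorities, the probability can be zero.

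*JEL* Classification Numbers: C63, C78, and D47.

## 1 Introduction

We study the assignment of objects to agents when agents rank the objects and each object has a priority order over the agents. In applications such as school choice, a designer may first fix the probability of every agent-object pair and then draw a deterministic matching with these probabilities. A fairness condition on the probabilities should then say something about the matching that is drawn.

**Fractional and claimwise stability:** Fractional stability requires that an agent's probability of doing better than an object $o$ be at least the joint share of $o$ held by all agents of lower priority. For strict rankings, this holds exactly when the draw can be made stable with certainty (Vande Vate, 1989; Rothblum, 1992; Roth, Rothblum, and Vande Vate, 1993). Claimwise stability (Afacan, 2018) makes the same comparison with one lower-priority agent at a time. Aziz and Klaus (2017) show that it is strictly weaker. In their three-agent example, a stable outcome can still be drawn with probability $2/3$. This leaves open how much stability the absence of claims guarantees in general.

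**Drawing stable outcomes:** The largest probability of a stable outcome has been studied as a computational problem. Aziz, Biró, Csáji, and Pourmiri (2024) give an integer program for it and show that, with ties, deciding whether it equals one is NP-complete. For strict rankings, it is the value of a packing problem solved by Fleiner, Frank, and Király (2024, Corollary 3.6). These results evaluate a given random matching. We know of no earlier worst-case bound under claimwise stability beyond the example above.

**Overview of the article:** Let rankings be strict and complete. We first show that the worst-case probability under claimwise stability lies between $2^{-n^2}$ and $2^{-n^2/18+O(n)}$ (Theorem 1). The examples are unstable in a strong sense. When $3$ divides $n$, the upper bound applies even to each agent's probability of receiving an object that he receives in *some* stable matching. For $n=33$, this probability is below $10^{-18}$.

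We then ask whether claims against groups of up to $k$ agents restore a useful guarantee. For all $n$ and $k$, we determine the logarithm of the worst-case probability up to an absolute constant factor (Theorem 2). The guarantee is inverse polynomial in $n$ only if $n-k$ stays bounded. The case $k=n-2$ omits only one inequality per object from the system of Roth, Rothblum, and Vande Vate, and the guarantee already falls from one to $O(1/n)$.

Our lower bounds for general $k$ combine two known tools. One is the rounding method of Teo and Sethuraman (1998), which corresponds to the consumption process of Aziz and Klaus. The other is the "breakmarriage" operation of McVitie and Wilson (1971).

**Organization.** Section 2 introduces the model. Section 3 treats claims against single agents, and Section 4 treats claims against groups. Section 5 considers unacceptability, unequal sides, and weak priorities.

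## 2 The base model

An ***instance*** consists of a set $N$ of $n$ agents, a set $O$ of $n$ objects, a strict order $\succ_i$ on $O$ for each agent $i$, and a strict order $\succ_o$ on $N$ for each object $o$.

A ***matching*** is a bijection $\mu:N\to O$, which we identify with its set of pairs and with its permutation matrix. It is ***stable*** if there is no pair $(i,o)$ with $o\succ_i\mu(i)$ and $i\succ_o\mu^{-1}(o)$. A ***stable pair*** is a pair that belongs to some stable matching.

A ***random matching*** is a bistochastic matrix $p$. Its ***support*** is the set of pairs with positive probability. A ***decomposition*** writes $p$ as a convex combination of matchings, and one always exists (Birkhoff, 1946). We put
$$A(i,o)=\sum_{o':\,o'\succ_i o}p(i,o').$$

### 2.1 Stability concepts

**Definition 1 ($k$-claimwise stability).** A random matching $p$ is ***$k$-claimwise stable*** if, for each pair $(i,o)$ and each set $J$ of at most $k$ agents with lower priority than $i$ at $o$,
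$$\sum_{j\in J}p(j,o)\le A(i,o).\tag{1}$$

For $k=1$ this is claimwise stability, and for $k=n-1$ it is fractional stability.

**Definition 2 (Stable share).** The ***stable share*** $s(p)$ is the largest total weight that a decomposition of $p$ puts on stable matchings. We write $\sigma_k(n)$ for the infimum of $s(p)$ over all instances of size $n$ and all $k$-claimwise stable $p$.

Thus $p$ is ex-post stable if and only if $s(p)=1$. By Vande Vate (1989), this is equivalent to fractional stability, so $\sigma_{n-1}(n)=1$. Figure 1 lists our results for smaller $k$.

| Claims against | Worst-case stable share |
|---|---|
| all lower-priority agents | $1$ (known) |
| up to $n-1-r$ agents, $1\le r\le n/2$ | $n^{-\Theta(r)}$ |
| up to $k$ agents, $1\le k\le n/2$ | $(k+1)^{-\Theta(n^2/k)}$ |
| one agent | $2^{-\Theta(n^2)}$ |

*Figure 1: From fractional to claimwise stability in the base model, $n\ge3$.*

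### 2.2 Bounding the stable share

We use two observations. First, suppose that a nonnegative combination of stable matchings is entrywise at most $p$. Then $s(p)$ is at least its total weight, because Birkhoff's theorem decomposes the remainder. Second, suppose that a set of pairs meets every stable matching contained in the support of $p$. Then $s(p)$ is at most the total probability of that set.

**Consumption process:** At time $x\in(0,1]$, agent $i$ consumes the object $o$ with $A(i,o)<x\le A(i,o)+p(i,o)$. For a matching $\mu$, let
$$\alpha(\mu)=\max_i A(i,\mu(i)),\qquad \beta(\mu)=\min_i\big[A(i,\mu(i))+p(i,\mu(i))\big].$$
The agents consume according to $\mu$ for a time of length $\lambda(\mu)=\max\{0,\beta(\mu)-\alpha(\mu)\}$. Hence $\sum_\mu\lambda(\mu)\mu\le p$, and
$$s(p)\ge S:=\sum_{\mu\text{ stable}}\lambda(\mu).\tag{2}$$

## 3 Claims against single agents

**Proposition 1.** *If $p$ is claimwise stable and has $\ell$ positive entries, then $s(p)\ge n2^{-\ell}$.*

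**Proof.** Order the positive entries as $w_1\le\dots\le w_\ell$, and put $W_t=w_1+\dots+w_t$ and $W_0=0$. Let $t$ be the largest index with $w_t>W_{t-1}$. The index $1$ has this property. Each entry after $w_t$ at most doubles the partial sum, so
$$n=W_\ell\le2^{\ell-t}W_t<2^\ell w_t.$$

Call the pairs with index at least $t$ *heavy*. Since $W_{t-1}<1$, each agent $i$ has a heavy pair. Let $\mu(i)$ be his best object among these pairs. If $o\succsim_i\mu(i)$, then $A(i,o)\le W_{t-1}<w_t$. By (1), no agent with lower priority than $i$ has a heavy pair at $o$.

Taking $o=\mu(i)$ shows that $\mu$ is a matching, and taking $o\succ_i\mu(i)$ shows that it is stable. Since $w_t\mu\le p$, the result follows. ∎

For the upper bound, we use the following fact (Gusfield and Irving, 1989, Theorem 1.3.1). If $i$ and $o$ both rank their partners in some stable matching strictly above each other, then $(i,o)$ is not a stable pair.

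**Proposition 2.** *Let $n=3m$ with $m\ge3$. There are an instance and a claimwise stable random matching in which each agent belongs to a stable pair with probability*
$$(2^{m+1}-1)^{-\lfloor(m-1)/2\rfloor}.$$

**Proof.** **Part 1: Construction.** Divide the agents into triples $G_t$ and the objects into triples $Y_t$, with indices modulo $m$. Split each block $G_t\times Y_u$ into three disjoint perfect matchings of that block, called *strips*. The blocks $G_t\times Y_{t+j}$ form *diagonal* $j$. Put $R=2^{m+1}-1$.

We assign weights in stages $0,\dots,\lfloor(m-1)/2\rfloor$. Agents prefer pairs from earlier stages, and objects give higher priority to pairs from later stages. Unused pairs have weight zero and are ranked last by both sides.

Stage $0$ gives weight one to one strip in each block of diagonal $0$. Stage $j\ge1$ uses diagonals $2j-1$ and $2j$. Suppose that all row and column sums equal $\tau$ before this stage, and write $X_t=Y_{t+2j-1}$.

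- Label the strips of diagonal $2j$ as $Z_{1-m},\dots,Z_{2m}$, with $Z_t\subset G_t\times X_{t+1}$. Their pairs have weight zero.
- For $1\le t\le m$, let $P_t$ consist of two strips of $G_t\times X_t$, and let $P_{m+t}$ be the third. Put $w_t=(2^t-1)\tau$ for all $t\ge1$. Pairs in $P_t$ have weight $w_t$, and pairs in $P_{m+t}$ have weight $w_{m+1}-w_{t+1}$.

Since $w_{t+1}=\tau+2w_t$, all row and column sums equal $w_{m+1}=R\tau$ after the stage.

Within the stage, each agent ranks his pairs, best first, in the order
$$Z_{1-m},\dots,Z_0,\ P_1,Z_1,\ P_2,Z_2,\ \dots,\ P_{2m},Z_{2m}.$$
Each object ranks its pairs, *lowest* priority first, in the order
$$Z_{1-m},\dots,Z_{-1},\ P_1,Z_0,\ P_2,Z_1,\ \dots,\ P_{2m},Z_{2m-1},\ Z_{2m}.$$
For $t\le m$, the two strips of $P_t$ appear in the same order in both sequences. Dividing all weights by $R^{\lfloor(m-1)/2\rfloor}$ gives a random matching $p$.

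**Part 2: There are no claims.** Unused pairs have $A(i,o)=1$. For a pair in stage $0$ or in some $P_t$, the agent's weight on better objects equals the object's total weight on lower-priority agents. So (1) holds for these pairs.

Consider a pair in $Z_t$. A lower-priority pair of positive weight at its object lies in an earlier stage or in some $P_u$ with $u\le t+1$. Its weight is therefore at most $\tau$ if $t<0$, at most $w_{t+1}$ if $0\le t<m$, and at most $w_{m+1}$ if $t\ge m$. In each case, the bound equals the agent's weight on better objects.

**Part 3: Stable pairs.** Fix a stage $j\ge1$. For $0\le t<2m$, consider the matching $\nu_t=Z_{t-m+1}\cup\dots\cup Z_t$. A pair that an agent prefers to his pair in $\nu_t$ is of one of three types.

- It lies in an earlier stage.
- It lies in $Z_u$ with $u\le t-m$. Its object is then matched in $\nu_t$ through some $Z_v$ with $v>u$.
- It lies in $P_u$ with $u\le t$. Its object is then matched in $\nu_t$ through some $Z_v$ with $v\ge u-1$.

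In each case, the object gives higher priority to its partner in $\nu_t$. Hence $\nu_t$ is stable.

For $(i,o)\in P_t$, the matching $\nu_{t-1}$ matches $i$ through $Z_{t-m}$ and $o$ through $Z_{t-1}$. Both rank these partners above each other, so $(i,o)$ is not a stable pair. The pairs of stage $0$ give every agent his first choice. They are thus exactly the stable pairs in the support of $p$, and each has the stated probability. ∎

If $3$ does not divide $n$, add one or two agent-object pairs that rank each other first, are ranked last by the original participants, and are matched with probability one. This preserves claimwise stability and the stable share. Propositions 1 and 2 now give our first main result.

**Theorem 1.** *In the base model, $\;n2^{-n^2}\le\sigma_1(n)\le2^{-n^2/18+O(n)}$.*

**Remark 1 (Claims from both sides).** Aziz and Klaus stress that claims are one-sided. The order of the exponent in Theorem 1 is unchanged if we also require $p(i,o')\le\sum_{j:\,j\succ_o i}p(j,o)$ whenever $o\succ_i o'$.

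To see this, stop the construction after stage $j=\lfloor(m-2)/4\rfloor$. On diagonals $-1,\dots,-1-2j$, place a copy with the roles of agents and objects exchanged. Agents rank the original above the copy, objects rank the copy above the original, and each part is scaled to have row sums $1/2$.

At a pair of the original, the agent's inequalities are unchanged, and the new inequalities hold because their right-hand side is at least $1/2$. The copy is symmetric. Part 3 applies to each part separately, so each agent belongs to a stable pair with probability at most $R^{-j}=2^{-n^2/36+O(n)}$. ⋄

## 4 Claims against groups of agents

In this section, $1\le k\le n-2$ and $r=n-1-k$.

The ***head*** of a finite list of nonnegative numbers is the sum of its $k$ largest entries, or of all entries if there are fewer. Its ***excess*** is the sum of the remaining entries. Appending an entry $w$ raises each of these quantities by an amount between $0$ and $w$. Inequality (1) controls only heads, and both of our bounds come from tracking the growth of the excess.

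### 4.1 Guarantees

Fix a $k$-claimwise stable $p$, and let $S$ be as in (2). Each agent has a pointer that moves down his preference list. He *passes* an object when the pointer moves beyond it, and we then also call the pair passed.

First run agent-proposing deferred acceptance (Gale and Shapley, 1962). All pairs passed in this run have probability zero. Indeed, if $o$ rejects $j$ in favor of $i$, then $A(i,o)=0$ by induction, and (1) gives $p(j,o)=0$.

Then proceed in *rounds*. A round starts with the pointers forming a stable matching $\mu$. Choose an agent $h$ who attains the minimum in $\beta(\mu)$. He passes $o^*=\mu(h)$ and becomes the *free* agent. While the free agent $f$ points to an object $o$, do the following.

- If $o\ne o^*$, two agents point to $o$. The one with lower priority passes $o$ and is now the free agent.
- If $o=o^*$ and $h\succ_{o^*}f$, then $f$ passes $o^*$.
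- If $o=o^*$ and $f\succ_{o^*}h$, the round ends.

Throughout a round, each $o\neq o^*$ has exactly one non-free agent pointing to it, and he has higher priority than everyone who has passed $o$. Likewise, $h$ has higher priority than every other agent who has passed $o^*$. A completed round therefore ends at a stable matching. The procedure stops when some agent passes his last object.

Number the passes made during the rounds as steps $1,2,\dots$. There are at most $n^2$ steps. After step $t$, define:

- $T_t$, the largest total probability of the passed pairs of a single agent;
- $e_t(o)$, the excess of the probabilities of the passed pairs at $o$;
- $E_t=\sum_o e_t(o)$.

Both $T_t$ and $E_t$ are nondecreasing. We have $T_0=0$, and $T_t=1$ at the last step.

**Lemma 1.** *For each step $t$, $\;T_t\le S+\sum_{u=1}^tE_u$.*

**Proof.** Let step $t$ belong to the round with data $\mu,h,o^*$, and let $f$ be the agent who passes in this step. After the step, let $a(i)$ and $c(o)$ be the total probabilities of the passed pairs of $i$ and of $o$.

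If the non-free agent $i$ points to $o\ne o^*$, then (1) gives $c(o)\le a(i)+e_t(o)$. It also gives
$$c(o^*)\le p(h,o^*)+A(h,o^*)+e_t(o^*)=\beta(\mu)+e_t(o^*).$$
Add these inequalities and use $\sum_i a(i)=\sum_o c(o)$. The terms of the non-free agents cancel, which leaves $a(f)\le\beta(\mu)+E_t$.

If $t'$ steps precede the round, then $T_{t'}=\alpha(\mu)$. Hence, throughout the round,
$$T_t\le T_{t'}+\lambda(\mu)+E_t.$$
Different rounds start from different stable matchings, so summing over rounds proves the lemma. ∎

**Proposition 3.** *We have $S\ge(k+1)^{-2n^2/k}$.*

**Proof.** The last $k$ steps contribute at most $k$ entries at any object. Hence $E_u$ is at most the total probability of the pairs passed before those steps. The pair passed in step $v$ has probability at most $T_v$. By Lemma 1,
$$T_t\le S+\sum_{u=1}^t\ \sum_{v=1}^{u-k}T_v.$$

Put $\rho=(k+1)^{2/k}$. We have $(1+2/k)^k\le(k+1)^2$, directly for $k=1$ and from $e^2<9$ for $k\ge2$. Thus $\rho/(\rho-1)\le1+k/2$.

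We show that $T_t\le S\rho^t$. For $t\le k$, we have $T_t\le S$. For $t>k$, induction and two geometric sums give
$$T_t\le S+S\rho^{t-k}(1+k/2)^2\le S\rho^{t-k}(k+1)^2=S\rho^t.$$
The last step yields $1\le S\rho^{n^2}$. ∎

When $k$ is close to $n$, a large excess requires almost all agents to pass the same object. This can happen only a few times in succession.

**Proposition 4.** *If $k>n/2$, then $S\ge(2n^4)^{-(2r+5)}$.*

**Proof.** Put $B=2n^4$ and $L=2r+5$, and suppose that $SB^L<1$. By Proposition 3, $S>0$. For $0\le l\le L$, let $t_l$ be the first step with $T_{t_l}>SB^l$.

For $l\ge1$, Lemma 1 gives $n^2E_{t_l}>SB^l-S\ge SB^l/2$. The quantity $E_{t_l}$ is a sum of at most $n^2$ entries, each lying outside the $k$ largest at its object. One of them must exceed $SB^{l-1}$. So some object $o_l$ has $k+1$ passed pairs with probability above $SB^{l-1}$. None of these was passed before step $t_{l-1}$. Hence at least $k$ agents pass $o_l$ in the window $I_l=(t_{l-1},t_l]$.

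The windows are disjoint and $k>n/2$, so $o_1,\dots,o_L$ are distinct. Each is passed at most $n-k=r+1$ times outside its own window.

At the start of $I_l$, distinct agents point to at least $L-2$ of the objects $o_j$ with $j\ne l$. At most $r+1$ agents keep their pointers fixed during $I_l$. So at least $L-2-(r+1)=r+2$ of these objects are passed during $I_l$. Summing over $l$ gives $L(r+2)\le L(r+1)$, a contradiction. ∎

### 4.2 Random matchings with a small stable share

We now build instances from sequences of cyclic exchanges. Each exchange will advance the consumption time by at least the current total excess, mirroring Lemma 1. A few objects will turn this elapsed time into a larger excess.

We maintain a matching whose pairs are called *open*. A pair is *fresh* if it has never been open. Two distinct open pairs are marked as the *pivot* and the *token*.

**Definition 3 (Schedule).** An ***exchange*** selects distinct open pairs $(i_0,o_0),\dots,(i_m,o_m)$, with the pivot in position $0$ and the token in one of the positions $1,\dots,m-1$. It closes them and opens
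$$(i_0,o_1),\ \dots,\ (i_{m-1},o_m),\ (i_m,o_0),$$
all of which must be fresh. The new pivot is $(i_{m-1},o_m)$, and the new token is $(i_m,o_0)$. A ***schedule*** is a sequence of $K$ exchanges starting from a marked matching.

Given a schedule and numbers $x_1,\dots,x_K\ge0$, we weight each pair when it is closed. At any moment, let $a(i)$ be the total weight of the closed pairs of agent $i$. Let $b(o)$ and $e(o)$ be the head and the excess of the closed weights at $o$.

In exchange $t$, the pivot receives weight $x_t$. Then, for $j=1,\dots,m$, the pair $(i_j,o_j)$ receives the smallest nonnegative weight that makes $b(o_j)$ equal to the updated value of $a(i_{j-1})$. After exchange $t$, let $\tau_t$ be the value of $a$ for the pivot's agent, and let $E_t=\sum_o e(o)$. Initially, $\tau_0=E_0=0$.

**Lemma 2.** *The weights are well defined, and the following hold after exchange $t$.*

1. *The token $(i,o)$ has $a(i)=b(o)+E_t$. Every other open pair has $a(i)=b(o)$.*
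2. *Every object has $b(o)\le\tau_t$.*
3. *$\tau_t\ge\tau_{t-1}+x_t+E_{t-1}$.*
4. *Let $u<t$. If an object comes after the token in exchange $t$ and is absent from exchanges $u+1,\dots,t-1$, then its newly closed pair has weight at least $\sum_{v=u+1}^t(x_v+E_{v-1})$.*

**Proof.** Statements 1 and 2 hold initially. Assume them before exchange $t$, and use primes for updated values. We have $a'(i_0)=\tau_{t-1}+x_t$.

Suppose that $a'(i_{j-1})\ge\tau_{t-1}$, so that $a'(i_{j-1})\ge b(o_j)$. The head is a continuous and unbounded function of the appended weight. Hence the required weight exists, and it is at least $a'(i_{j-1})-b(o_j)$. Therefore
$$a'(i_j)\ge a'(i_{j-1})+a(i_j)-b(o_j).$$
The sequence $a'(i_0),\dots,a'(i_m)$ is thus nondecreasing, and it rises by at least $E_{t-1}$ at the token. Since $\tau_t=a'(i_{m-1})$, statement 3 follows.

Statement 2 follows from $b'(o_j)=a'(i_{j-1})$ for $j\geq 1$ and $b'(o_0)\le\tau_{t-1}+x_t$. Statement 1 holds by construction for all pairs but the token. For the token, it then follows from $\sum_i a'(i)=\sum_o b'(o)+E_t$.

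In statement 4, the head rises from at most $\tau_u$ to at least $\tau_{t-1}+x_t+E_{t-1}$. Statement 3 gives the stated bound. ∎

**Lemma 3.** *Consider a weighted schedule with $x_K=0$ and $\tau_K>0$ whose last exchange involves at most $n/3$ pairs. Suppose that each agent, and the object of the final token, has had fewer than $n/3$ partners. Then*
$$\sigma_k(n)\le(x_1+\dots+x_K)/\tau_K.$$

**Proof.** **Part 1: Completing the matrix.** Let $\nu$ be the final open matching and $(h,z)$ its token. Put $c(o)=b(o)+e(o)$. Let $W$ be the largest of all numbers $a(i)$ and $c(o)$, so that $W\ge\tau_K$.

Give $(h,z)$ weight $W-a(h)$, and give every other open pair $(i,o)$ weight $W-c(o)$. By Lemma 2, $a(h)\ge c(z)$, and $c(\nu(i))=a(i)+e(\nu(i))$ for $i\ne h$. So some pair of $\nu$ receives weight zero. Row $h$ and all columns other than $z$ now sum to $W$, and each row $i\ne h$ is short by $e(\nu(i))$.

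Let $Y$ be the set of objects that were absent from the last exchange and whose agent in $\nu$ forms a fresh pair with $z$. For each $i\ne h$, put $y(i)=z$ if $(i,z)$ is fresh. Otherwise, choose $y(i)\in Y$ such that $(i,y(i))$ is fresh. This is possible because, by assumption, fewer than $n$ objects are excluded.

For $y\in Y$, put $\delta(y)=\sum_{i:\,y(i)=y}e(\nu(i))$, and put $\delta=0$ outside $Y$. For each $i\ne h$, lower the weight of $(i,\nu(i))$ by $\delta(\nu(i))$, and give the *patch pair* $(i,y(i))$ weight $e(\nu(i))+\delta(\nu(i))$.

No weight becomes negative. Indeed, $z$ was the pivot's object in the last exchange and $x_K=0$, so $b(z)=\tau_{K-1}$. For $y\in Y$, Lemma 2 then gives
$$c(y)+\delta(y)\le b(y)+E_K\le\tau_{K-1}+E_K=a(h)\le W.$$
All rows now sum to $W$. Agents with $\nu(i)\in Y$ have $y(i)=z$, so each column $y\in Y$ loses and gains exactly $\delta(y)$. All columns other than $z$ thus sum to $W$, and therefore so does column $z$. Divide by $W$ to obtain a random matching $p$.

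**Part 2: Rankings.** Each agent ranks first the pairs that he had in the schedule, earlier ones higher, and then his patch pair, if any. Each object ranks first its patch pairs, in any order, and then the pairs that it had in the schedule, later ones higher. All remaining pairs have probability zero and come last.

For a pair of the schedule, (1) is the inequality $b(o)\le a(i)$ at the time the pair was opened. This holds by Lemma 2. Every other pair has $A(i,o)=1-p(i,o)$, which implies (1). Hence $p$ is $k$-claimwise stable.

**Part 3: The stable share.** Suppose that a stable matching $\mu$ in the support of $p$ contains none of the $K$ closed pivots. We show that, after every exchange, each agent weakly prefers his open pair to his pair in $\mu$. This holds initially, when all agents have their first choices.

Consider the next exchange. Since $\mu(i_0)\ne o_0$, agent $i_0$ weakly prefers his next object $o_1$ to $\mu(i_0)$. If $i_{j-1}$ weakly prefers $o_j$ to $\mu(i_{j-1})$, then $\mu(i_j)\ne o_j$, because $i_{j-1}\succ_{o_j}i_j$ and $\mu$ is stable. So $i_j$ also weakly prefers his next object to $\mu(i_j)$. This completes the induction.

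It follows that $\mu(h)=z$ and that $\mu(i)\in\{\nu(i),y(i)\}$ for $i\ne h$. Since $z$ is taken, all agents with $y(i)=z$ receive $\nu(i)$. This uses up $Y$, so the remaining agents also receive $\nu(i)$. Thus $\mu=\nu$, although $\nu$ contains a pair of probability zero, a contradiction.

The closed pivots therefore meet every stable matching in the support. Their total probability is $(x_1+\dots+x_K)/W$. ∎

It remains to find a good schedule. We make no attempt to optimize the constants.

**Proposition 5.** *Let $\varepsilon=10^{-5}$ and $n\ge10^{10}$. Then*
$$\sigma_k(n)\le(k+1)^{-\varepsilon nr/(32k)}\qquad\text{and}\qquad\sigma_{n-2}(n)\le\frac1{\varepsilon n}.$$

**Proof.** **Part 1: Parameters.** Put
$$q=\min\{\lceil r/2\rceil,\lfloor\varepsilon n\rfloor\},\qquad d=\min\{\lceil r/2\rceil,k\},\qquad g=\lfloor2\varepsilon n/q\rfloor.$$
Then $g\ge2$ and $\varepsilon n\le qg\le2\varepsilon n$. Also $q+d\le r+1$, so $\kappa=\lfloor(n-q)/(k+d)\rfloor\ge1$. Let $L=q\kappa$.

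The schedule has phases $0,\dots,L$, each consisting of $M=(k+d)g$ exchanges. Its length is
$$K=(L+1)M\le2q\kappa(k+d)g\le4\varepsilon n^2.$$

Choose $q$ objects outside the initial pivot and token, and call them *amplifiers*. Allot the phases $0,\dots,L-1$ to them, $\kappa$ consecutive phases each. In these phases, every $g$-th exchange is a *loading*, in which a prescribed agent, the *loader*, takes over the amplifier of that phase. Amplifiers take part in no other exchanges.

The loaders of an amplifier are $\kappa(k+d)\le n-q$ distinct agents who hold no amplifier when its first phase begins. Amplifiers change hands only at loadings, so the whole sequence of loaders can be fixed in advance.

**Part 2: The exchanges.** Each exchange has the form
$$\text{pivot},\ H_1,\ \text{token},\ H_2,\ [\text{loader's pair},\ \text{amplifier's pair}],\ H_3,\ H_4,$$
where the bracketed pairs occur only in loadings. The open pairs $H_1,\dots,H_4$ are *helpers*. We choose them one at a time, subject to four conditions.

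- (a) The helper contains no amplifier and differs from the other pairs of the exchange.
- (b) Its agent is not among the next $\lceil n/4\rceil$ loaders after this exchange.
- (c) Its agent and its object have each been in a helper fewer than $n/100$ times.
- (d) The new pairs that it forms with its already determined neighbors in the cycle are fresh.

The new pivot and token take their agents from $H_3$ and $H_4$, and their objects from $H_4$ and the old pivot. So they never contain an amplifier or, by (b), the next loader. The first exchange is not a loading. Hence the prescribed pairs of every exchange are distinct. The pair of a loader with his amplifier is fresh by the choice of loaders, and all other new pairs are covered by (d).

To see that helpers exist, we bound the number of partners at any point of the construction. By (c), each agent and each object is in a helper at most $D=n/100+1$ times.

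An agent is in the pivot or token only in the first exchange or directly after being in a helper. He takes an amplifier at most $q$ times and gives one up at most $q$ times. So he takes part in at most $2D+2q+1$ exchanges.

An object other than an amplifier is in the pivot or token only in the first two exchanges or within two exchanges after being in a helper. After being in a loader's pair, it goes to the agent of $H_2$. By (b), it cannot be in a loader's pair again until it has been in a helper or at least $n/4$ further loadings have occurred. There are at most $qn$ loadings, so it is in a loader's pair at most $D+4q+1$ times. Altogether, it takes part in at most $4D+4q+3$ exchanges.

Thus all agents, and all objects other than amplifiers, have fewer than $n/20$ partners. No helper directly precedes an amplifier's pair, so (d) excludes at most $n/10$ open pairs. Condition (c) excludes at most $2\cdot4K/(n/100)\le0.032n$. Conditions (a) and (b) exclude at most $q+8$ and $n/4+1$. These numbers sum to less than $n$, so every helper can be chosen.

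**Part 3: Growth.** Set $x_t=1$ in phase $0$ and $x_t=0$ afterwards. We claim that $x_t+E_{t-1}\ge(dg)^l$ throughout phase $l$. This is clear for $l=0$.

Suppose that it holds for some $l<L$. By statement 4 of Lemma 2, each of the $k+d$ pairs closed at the amplifier in phase $l$ has weight at least $g(dg)^l$. At the end of the phase, the amplifier's excess is therefore at least $(dg)^{l+1}$. Excess never decreases, which proves the claim.

Statement 3 of Lemma 2 now gives $\tau_K\ge M(dg)^L$, whereas $\sum_t x_t=M$. By Lemma 3,
$$\sigma_k(n)\le(dg)^{-L}.$$

We have $q\ge\varepsilon r/2$ and $\kappa\ge(n-q)/(4k)\ge n/(8k)$, so $L\ge\varepsilon nr/(16k)$. If $d=k$, then $dg\ge2k\ge k+1$. Otherwise $d\ge q$, and $dg\ge\varepsilon n\ge\sqrt n$. In both cases $dg\ge\sqrt{k+1}$, which proves the first bound. For $k=n-2$, we have $d=q=1$ and $L\ge1$, which proves the second. ∎

The next example covers the remaining values of $n$.

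**Example 1 ($\sigma_{n-2}(n)<1$ for every $n\ge3$).** Identify both $N$ and $O$ with the integers modulo $n$, and say that $(i,i+j)$ has *shift* $j$. Agents rank the shifts, best first, as $0,1,\dots,n-1$. Objects rank them, lowest priority first, as $0,\dots,n-3,n-1,n-2$. Give shift $n-2$ probability zero and every other shift probability $1/(n-1)$.

At the shifts other than $n-2$, the fractional stability inequality holds with equality. At shift $n-2$, we have $A(i,o)=(n-2)/(n-1)$, so (1) holds exactly when $|J|\le n-2$. The random matching is thus $(n-2)$-claimwise stable but not fractionally stable, and its stable share is below one. ⋄

### 4.3 From claimwise to fractional stability

Propositions 3–5 and Example 1 combine into our second main result.

**Theorem 2.** *There is an absolute constant $c>0$ such that, in the base model, for all $n\ge2$ and $1\le k\le n-1$,*
$$(k+1)^{-42\,n(n-1-k)/k}\ \le\ \sigma_k(n)\ \le\ (k+1)^{-c\,n(n-1-k)/k}.$$

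**Proof.** For $k=n-1$, all three terms equal one. So let $r=n-1-k\ge1$.

If $r\ge n/4$, the lower bound follows from (2) and Proposition 3. If $r<n/4$, then $n\ge5$ and $k+1>3n/4$. Hence $k>n/2$ and $2n^4\le(k+1)^6$. Since $2r+5\le7r$, Proposition 4 gives $\sigma_k(n)\ge(k+1)^{-42r}$, which suffices.

For $n\ge10^{10}$, the upper bound is Proposition 5. For the finitely many remaining pairs $(n,k)$, Example 1 gives $\sigma_k(n)\le\sigma_{n-2}(n)<1$, so it is enough to decrease $c$. ∎

## 5 Unacceptability, unequal sides, and weak priorities

We first keep rankings strict but allow unequal sides and unacceptable pairs. A generalized random matching has row and column sums at most one. It is *individually rational* if unacceptable pairs have probability zero. It is *non-wasteful* if, for each acceptable pair $(i,o)$, either $A(i,o)+p(i,o)=1$ or $o$ is fully allocated.

Claimwise stability in the general model of Aziz and Klaus includes both properties, and it implies (1) with $k=1$ for all acceptable pairs. Their transformation into the base model does not preserve claimwise stability. We therefore pass to a smaller instance instead. We set $\sigma_k(n)=1$ for $k\ge n-1$.

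**Proposition 6.** *Let rankings be strict, and let $n$ be the size of the agent-optimal stable matching. If $p$ is individually rational, is non-wasteful, and satisfies (1) for all acceptable pairs, then $s(p)\ge\sigma_k(n)$.*

**Proof.** Run deferred acceptance on the acceptable pairs, with outcome $\mu_0$. As in Section 4.1, all rejected pairs have probability zero. So unmatched agents have zero rows, and $A(i,\mu_0(i))=0$ for each matched agent $i$. By non-wastefulness, each of the $n$ matched objects is fully allocated. Hence $p$ is bistochastic on the agents and objects matched by $\mu_0$, and zero elsewhere.

Restrict the instance to these agents and objects, and move the unacceptable pairs to the bottom of both rankings. In this base instance, $p$ is $k$-claimwise stable. It remains to show that each of its stable matchings $\mu$ in the support of $p$ is stable in the original instance.

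The matching $\mu$ uses only acceptable pairs, and no acceptable pair inside the restricted instance blocks it. Let $(i,o)$ be any other acceptable pair. If $o$ was removed, non-wastefulness implies that $i$ receives a better object with probability one. If $o$ was kept and $i$ was removed, then $A(i,o)=0$, and (1) gives $\mu^{-1}(o)\succ_o i$. In neither case does $(i,o)$ block $\mu$. ∎

With weak priorities, we read "lower priority" in (1) as strictly lower and keep the definition of a stable matching. For strict preferences, this gives the weak stability notions of Aziz and Klaus. They present an example, due to Battal Doğan, in which fractional weak stability does not imply ex-post weak stability. The next example shows that no positive guarantee remains.

**Example 2 (A fractionally weakly stable random matching with stable share zero).** Let $N=\{1,\dots,5\}$ and $O=\{u,w,x,y,z\}$. Preferences are strict and begin as follows.

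| Agent | Preferences | Objects received with probability $1/2$ each |
|---|---|---|
| 1, 2 | $x,z,w,y,u$ | $x,y$ |
| 3 | $u,z,\dots$ | $u,z$ |
| 4 | $u,w,\dots$ | $u,w$ |
| 5 | $z,w,\dots$ | $z,w$ |

At $u$, $x$, and $y$, all agents have equal priority. At $z$ and $w$, agents $1,\dots,4$ are tied above agent $5$.

Inequality (1) is nontrivial only for $i\le4$ and $o\in\{z,w\}$. It holds there, since agent $5$ has half of $o$ and agent $i$ has half of his first choice. However, every matching in the support gives $y$ to agent $1$ or $2$, and that agent has justified envy toward agent $5$. ⋄

## 6 Conclusion

With strict rankings, every claimwise stable random matching can be implemented so that the outcome is stable with positive probability. That probability can be as small as $2^{-\Theta(n^2)}$, even when both sides may raise claims. Claims against groups improve the guarantee at the rate given by Theorem 2, but only full fractional stability keeps it bounded away from zero.

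We have determined the exponents only up to constant factors. For claimwise stability, our bounds on the coefficient of $n^2$ are $1/18$ and $1$, and closing this gap remains open.
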